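\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{How Far Apart Must the Thresholds Be?\\ Independent and Collaborative Service with Arrivals and Many Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each of $N$ flexible servers decides, on taking a job, whether to serve it alone or with a dedicated server, and cannot revise the decision. Lu, Lewis and Pender showed that without arrivals a threshold policy is optimal. We add Poisson arrivals and study the long-run average cost as $N\to\infty$. We assume that service times are exponential, the slower mode is cheaper per job, the arrival rate per server is fixed strictly between the two service rates, and the dedicated servers are not the bottleneck.

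We determine the value of letting the threshold depend on the number of jobs in collaborative service. If the thresholds used while a dedicated server is free may differ by at most $w$, the least cost in excess of the fluid bound has order
\[
\max\big\{N^{1/3},\ \min\{N^{1/2},\,N/w^2\}\big\},
\]
uniformly in $w$. An explicit rule with two thresholds attains this order. Over all policies, the least excess cost is asymptotic to a constant times $N^{1/3}$, and monotone threshold policies attain the constant. A stationary rule that looks only at the total number of jobs while a dedicated server is free cannot do better than order $N^{1/2}$, even if it randomizes.
\end{abstract}

\section{Introduction}\label{sec:intro}

A nurse practitioner can treat a patient alone or bring in a physician. An agent can answer a call alone or open a three-way conversation with an expert. Often one option is faster and the other gives the better outcome, and the choice holds until the job is finished. A congested system therefore cannot speed up at once. It can only change the mode of the jobs it starts next.

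Lu, Lewis and Pender \cite{LLP} modeled this choice for a system that must clear a given backlog. They proved that an optimal policy compares the queue with a threshold that depends on the number of jobs in collaborative service. Their heuristic uses one common threshold whenever a dedicated server is free, and it performs very well in their experiments. Clinics and call centers, however, keep receiving work. This raises three questions.
\begin{itemize}
\item With arrivals, how small can the cost of waiting and idling be made?
\item Are threshold policies still the right class?
\item Is one common threshold still enough? If not, how much must the threshold vary with the service mix?
\end{itemize}

We answer these questions asymptotically in the number $N$ of flexible servers, for Poisson arrivals and exponential service. We work in the regime where speed and quality conflict (Condition \ref{cond}): the slower mode is cheaper, the load is too high to use it for every job, and the flexible servers are the bottleneck. Performance is measured by the \emph{excess cost} over the deterministic (fluid) lower bound. The fluid bound has order $N$, and the excess is the part of the cost due to waiting and idling.

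The least excess cost has order $N^{1/3}$, below the square-root order familiar from critically loaded many-server queues. We identify its constant as the value of a Brownian control problem, and we show that monotone threshold policies attain that constant. One common threshold gives only order $N^{1/2}$. Varying the threshold does not improve this order until the variation exceeds $N^{1/4}$, and a variation of $N^{1/3}$ gives the optimal order. The reason is that a single threshold makes the system oscillate, while separated thresholds damp the oscillation.

\subsection{Operational implications}
The following statements concern large systems satisfying Condition \ref{cond}.
\begin{itemize}
\item \textbf{Mode choice can replace safety capacity.} The mean queue and the mean number of idle flexible servers can both be held at $O(N^{1/3})$.
\item \textbf{The current head count is not enough.} A stationary rule based on it alone has an excess cost at least of order $N^{1/6}$ times the optimal one, however it is tuned.
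\item \textbf{One more bit of information is enough.} To reach the optimal order, a server needs to know only the head count and whether the number of collaborations is above or below a fixed target.
\item \textbf{Switch early.} If the service mix is too slow, the rule moves to the fast mode while some servers are still idle. If the mix is too fast, it moves to the slow mode while some jobs are still waiting.
\end{itemize}

\subsection{Organization of paper}
Section \ref{sec:lit} reviews related work. Section \ref{sec:model} gives the model, the main results and the results that support them. Section \ref{sec:design} constructs and analyzes the policies, and Section \ref{sec:conc} concludes. The remaining proofs are in the appendix.

\section{Literature Review}\label{sec:lit}

The model comes from \cite{LLP}, which treats the clearing system only. With arrivals, monotone control of the service rate is well understood for one server \cite{SW,GH}. Exact structural results are much harder when several servers are committed to jobs at different speeds. In the slow-server problem, threshold optimality for two servers dates from 1984 \cite{LK}, while a proof for one fast and two identical slow servers appeared in 2026 \cite{Wang}.

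Among multi-server models, Chan, Yom-Tov and Escobar \cite{CYE} study speedup that applies at once to all jobs in service. Closer to our setting, D'Auria, Adan, Bekker and Kulkarni \cite{DABK} fix each job's rate by comparing its delay with a single threshold. They compute the stationary distribution under that rule and do not optimize over policies.

The usual many-server theory is on the square-root scale of Halfin and Whitt \cite{HW}; see \cite{AMR,AG} for asymptotically optimal control on that scale. The closest precedent for going below it is the work of Stolyar and Wang \cite{StW} on inventory with exponential lead times. They show that feedback on the number of orders in transit makes the cost of smaller order than the square root of the demand rate. Their theorem does not give the exact order. Kim and Randhawa \cite{KR} obtain a cube-root loss in dynamic pricing of a large queue, and show that two prices nearly achieve it. There the control acts directly on the drift of the queue. Here it acts on the rate of change of the drift.

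Our limit problem is a noisy version of Fuller's problem of controlling a double integrator \cite{Fuller}. Several tools are adapted from other settings. Correcting an energy function by a position--velocity cross term is standard for Langevin dynamics \cite{MSH}. The auxiliary feedback in Lemma \ref{lem:V} is a smoothed twisting controller \cite{Levant}. Inserting a diffusion value function into the generator of a queue follows \cite{AG,BGH}. The balance between entropy production and phase-space contraction, used for Theorem \ref{thm:count}, is familiar in statistical mechanics \cite{Ruelle}. To our knowledge, the dependence of the cost on the spread of the thresholds has not been studied before.

\section{Problem Description and Main Results}\label{sec:model}

There are $C_1=N$ flexible (Type-I) servers and $C_2$ dedicated (Type-II) servers. Jobs arrive in a Poisson process of rate $\lambda$ and wait for a Type-I server. No Type-I server is idle while a job waits for one. On taking a job, the server chooses Station 1 (independent service) or Station 2 (collaborative service), and stays with the job until it leaves. Service at Station 1 starts at once. At Station 2 the pair waits if all Type-II servers are busy. Service times are independent and exponential, with rates $\mu_1\ne\mu_2$. We call the mode with the larger rate \emph{fast} and the other \emph{slow}. Either may be the collaborative one.

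The state is $(n,\ell)$, where $n$ is the number of jobs in the system and $\ell$ is the number at Station 2. Then $k=\min\{n,N\}-\ell$ jobs are at Station 1. At a decision, $n$ includes the job at hand and $\ell$ does not. A policy may be randomized and may use the whole past. The system starts empty. For a process $f$, write
\[
\av{f}_T=\frac1T\,\E\int_0^T f(t)\,dt,\qquad \av f=\limsup_{T\to\infty}\av f_T .
\]
With holding costs $h_0,h_1,h_2>0$ as in \cite{LLP}, the cost of a policy $\pi$ is
\[
J(\pi)=\av{h_0(n-N)^++h_1k+h_2\ell}.
\]

\begin{condition}\label{cond}
The service rates, the holding costs, and two numbers $p\in(0,1)$ and $\delta>0$ do not depend on $N$, and the following hold.
\begin{enumerate}
\item The slow mode is cheaper per job:
$\displaystyle \eta:=\frac{h_1/\mu_1-h_2/\mu_2}{1/\mu_2-1/\mu_1}>0$.
\item The Type-I servers are fully loaded when a fraction $p$ of the jobs collaborate:
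\[
\lambda\big((1-p)/\mu_1+p/\mu_2\big)=N .
\]
\item The Type-II servers have spare capacity: $C_2\ge(1+\delta)\ell^*$, where $\ell^*:=p\lambda/\mu_2$.
\end{enumerate}
\end{condition}

Condition \ref{cond} is in force throughout. Its second part says that $\lambda/N$ is fixed strictly between $\mu_1$ and $\mu_2$. Its third part allows both $C_2<C_1$ and $C_2\ge C_1$. The fluid bound and the excess cost are
\[
J_0=\lambda\big((1-p)h_1/\mu_1+p\,h_2/\mu_2\big),\qquad \Gamma(\pi)=J(\pi)-J_0 .
\]
Let $p_s$ and $p_f$ be the fluid fractions of slow and fast jobs. Thus $p_s=p$ if $\mu_1>\mu_2$, $p_s=1-p$ otherwise, and $p_f=1-p_s$. Put
\[
q=\min\{p,1-p\},\qquad \Delta=|\mu_1-\mu_2|,\qquad L=(\lambda/\Delta)^{1/3},\qquad \varphi(x)=h_0x^++\eta x^- .
\]
We use the centered and scaled coordinates
\[
x=n-N,\qquad y=(\mu_1-\mu_2)(\ell-\ell^*),\qquad X=\frac xL,\qquad Y=\frac{y}{\Delta L^2}.
\]
Here $x^+$ is the queue, $x^-$ is the number of idle Type-I servers, and $y>0$ means that $\ell$ is on the slow side of its target.

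The letters $c$ and $C$, and the constants in $O(\cdot)$, are positive and depend only on the fixed parameters of Condition \ref{cond}. They may change from line to line, and any further dependence is displayed, as in $C(m)$. All estimates are for $N$ sufficiently large.

\subsection{Main results}

\begin{definition}\label{def:policies}
A \textbf{threshold policy} has thresholds $\vartheta(\ell)\in[-\infty,\infty]$. When a Type-II server is free, it chooses the slow mode if and only if $x<\vartheta(\ell)$. Otherwise it chooses independent service. It is \textbf{monotone} if $\vartheta$ is non-increasing as a function of $y$. For an integer $b\ge0$, the \textbf{two-threshold rule} $\pi^b$ has
\[
\vartheta=-b\ \text{ if } y\ge0,\qquad \vartheta=b\ \text{ if } y<0 .
\]
\end{definition}

Monotone threshold policies have both properties proved in \cite{LLP} for the clearing system. They are of threshold type in the queue, and for fixed $n$ a larger $\ell$ discourages collaboration.

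For $w\ge0$, let $\Pi_w$ be the class of policies for which there is a closed interval of length $w$ with this property: when a Type-II server is free, the policy chooses slow if $x$ is below the interval and fast if $x$ is above it. All other decisions are unrestricted. In particular, $\Pi_w$ contains every threshold policy whose thresholds are finite and differ by at most $w$.

\begin{theorem}\label{thm:window}
Assume Condition \ref{cond}, and let
\[
G(N,w)=\max\big\{N^{1/3},\min\{N^{1/2},N/w^2\}\big\},
\]
with $N/0=\infty$. For all sufficiently large $N$ and all $w\ge0$, with $b=\lfloor\min\{w/2,L\}\rfloor$,
\[
c\,G(N,w)\ \le\ \inf_{\pi\in\Pi_w}\Gamma(\pi)\ \le\ \Gamma(\pi^b)\ \le\ C\,G(N,w).
\]
\end{theorem}

\begin{proof}
Proposition \ref{prop:lower} gives the first inequality. The second holds because $\pi^b\in\Pi_w$. The third follows from Proposition \ref{prop:two}, since $L$ has order $N^{1/3}$.
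\end{proof}

\begin{table}[htbp]
\centering
\caption{Order of the least excess cost in $\Pi_w$ under Condition \ref{cond}.}
\begin{tabular}{cccc}
\toprule
Permitted spread & $w\le N^{1/4}$ & $N^{1/4}\le w\le N^{1/3}$ & $w\ge N^{1/3}$\\
\midrule
Excess cost & $N^{1/2}$ & $N/w^2$ & $N^{1/3}$\\
\bottomrule
\end{tabular}
\end{table}

The next theorem compares threshold policies with all policies. Let $B$ be a standard Brownian motion. For controls $u$ that are progressively measurable with respect to its filtration, consider
\begin{equation}\label{eq:sde}
dX_t=Y_t\,dt+\sqrt2\,dB_t,\qquad dY_t=u_t\,dt,\qquad u_t\in[-p_s,p_f].
\end{equation}

\begin{theorem}\label{thm:sharp}
Assume Condition \ref{cond}. With $X_0=Y_0=0$, the limit
\[
\kappa=\lim_{\alpha\downarrow0}\ \inf_u\ \alpha\,\E\int_0^\infty e^{-\alpha t}\varphi(X_t)\,dt
\]
exists and lies in $(0,\infty)$. Let $\Gamma^*$ be the infimum of $\Gamma$ over all policies, and $\Gamma^{\rm mon}$ its infimum over monotone threshold policies. As $N\to\infty$,
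\[
\Gamma^*\ \sim\ \Gamma^{\rm mon}\ \sim\ \kappa\left(\frac{\lambda}{|\mu_1-\mu_2|}\right)^{1/3}.
\]
\end{theorem}

\begin{proof}
The number $\kappa_\alpha$ of Section \ref{sec:mono} is within $\alpha$ of the expression under the limit. Proposition \ref{prop:sharp} gives
\[
\limsup_{\alpha\downarrow0}\kappa_\alpha\le\liminf_{N\to\infty}\frac{\Gamma^*}L\le\limsup_{N\to\infty}\frac{\Gamma^{\rm mon}}L\le\liminf_{\alpha\downarrow0}\kappa_\alpha .
\]
The common value is positive by Proposition \ref{prop:lower} and finite by Proposition \ref{prop:two}.
\end{proof}

One might hope to repair a single threshold by randomizing, or by using a more complicated function of the queue. Call a policy a \textbf{head-count rule} if its probability of collaborating is a function of $(n,\ell)$ that does not depend on $\ell$ for $\ell<C_2$. The function may depend on $N$.

\begin{theorem}\label{thm:count}
Assume Condition \ref{cond}. For all sufficiently large $N$, every head-count rule has $\Gamma\ge cN^{1/2}$.
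\end{theorem}

\begin{proof}
We may assume $\Gamma\le N^{1/2}$. By Lemma \ref{lem:basic} the time-averaged laws of the state are tight, so they have a limit point $P$. Proposition \ref{prop:entropy} gives $\E_P|x|\ge cN^{1/2}$. Fatou's lemma and Lemma \ref{lem:basic} give $\Gamma\ge c\,\E_P|x|$.
\end{proof}

\subsection{Supporting results}\label{sec:support}

Let $r=(\ell-C_2)^+$ be the number of pairs waiting at Station 2. The departure rate is $d=\mu_1k+\mu_2(\ell-r)$. For a function $f$ of the state, $\cL f$ denotes its drift given the past. Transitions occur at rate $O(N)$ and change $x$, $y$ and $d$ by $O(1)$. For $f$ of polynomial growth, Dynkin's formula reads
\[
T\av{\cL f}_T=\E f(T)-f(0).
\]

Decisions occur at rate $\lambda$ if $x<0$, at rate $d$ if $x>0$, and at rate zero if $x=0$. Let $a\in[0,1]$ be the share of this rate that goes to collaboration, with $a=0$ if $x=0$. Set
\[
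u=\operatorname{sgn}(\mu_1-\mu_2)(a-p)\in[-p_s,p_f].
\]
For $x\neq0$, we have $u=-p_s$ if a decision at the next transition is surely fast, and $u=p_f$ if it is surely slow. Using $\lambda=\mu_1(N-\ell^*)+\mu_2\ell^*$ and $k=N-x^--\ell$, we obtain
\begin{align}
\cL x&=v:=\lambda-d=y+\mu_1x^-+\mu_2r,\label{eq:dx}\\
\cL y&=\Delta\lambda u-\nu y+O(r).\label{eq:dy}
\end{align}
Here $\nu=\mu_2+a(\mu_1-\mu_2)\I\{x>0\}$ lies between $\mu_1$ and $\mu_2$. Note that $|y|$, $|v|$ and $|\cL y|$ are $O(N)$, and that $|y|\ge cN$ when $\ell\ge C_2$.

\begin{lemma}\label{lem:basic}
Every policy of finite cost satisfies $\Gamma=\av{\varphi(x)+(h_2+\eta)r}$. With $\gamma=1+\Gamma$,
\[
\av{|x|+r}\le C\Gamma,\qquad \av{y^2+v^2}\le CN\gamma,\qquad \av{\I\{\ell\ge C_2\}}\le C\gamma/N .
\]
Moreover, $\E\,n(T)=o(T)$ as $T\to\infty$.
\end{lemma}

The next lemma limits the time that any policy can spend at one value of $x$. It is used for both the upper and the lower bounds.

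\begin{lemma}\label{lem:cross}
For every policy, every integer $j$ and every integer $m\ge2$, as $T\to\infty$,
\begin{align}
\lambda\av{\I\{x=j\}}_T&\le\av{|v|}_T+o(1),\label{eq:cross0}\\
\av{|v|^m\,\I\{x=j\}}_T&\le C(m)\,N\,\av{(1+|v|)^{m-2}}_T+o(1).\label{eq:crossm}
\end{align}
In particular, $\av{\I\{x=j\}}\le C\sqrt{\gamma/N}$.
\end{lemma}

\begin{proposition}\label{prop:lower}
Every policy has $\Gamma\ge cN^{1/3}$. Every policy in $\Pi_w$ has $\Gamma\ge c\min\{N^{1/2},N/w^2\}$.
\end{proposition}

For the upper bounds, fix an integer $b\in[0,L]$ and define the energy
\[
H=L+\Psi(x)+\frac{y^2}{2\Delta\lambda},\qquad \Psi(x)=p_s(x-b)^++p_f(x+b)^- .
\]
Its last term equals $LY^2/2$. Let $\mathcal E$ be the set of integers within distance $2$ of $\{-b,0,b\}$.

\begin{definition}\label{def:damp}
Let $K\ge2$. Call a state \emph{regular} if $H>KL$ and $x\notin\mathcal E$. A policy is \textbf{$(b,K)$-damping} if $r\equiv0$ and, in every regular state,
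\begin{align*}
u&=-p_s&&\text{if $|x|<b$ and $Y>0$, or if $x>b$ and $Y>-1$;}\\
u&=p_f&&\text{if $|x|<b$ and $Y<0$, or if $x<-b$ and $Y<1$.}
\end{align*}
\end{definition}

A shortage of Type-II servers never conflicts with this definition. If $\ell=C_2$, then $|Y|>1$ and $Y$ has the sign of $\mu_1-\mu_2$. The only mode that can then be required is independent service.

\begin{proposition}\label{prop:moment}
Let $R=\min\{N^{1/2},N/b^2\}$. For every $(b,K)$-damping policy and every integer $m\ge3$,
\[
\av{(H/R)^{m-3/2}}\le C(m)K^m .
\]
\end{proposition}

\begin{proposition}\label{prop:entropy}
Let $P$ be a limit point of the time-averaged laws of the state under a head-count rule with $\Gamma\le N^{1/2}$. Then $P(|x|\le A)\le C(A+1)N^{-1/2}$ for all $A\ge0$.
\end{proposition}

These results are proved in Appendices \ref{app:prelim} and \ref{app:support}.

\section{Policy Design}\label{sec:design}

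\subsection{Motivation}

The following informal calculation explains Theorem \ref{thm:window}. It is not used in the proofs.

By \eqref{eq:dx} and \eqref{eq:dy}, $x$ moves like a particle with velocity $y$. A single threshold supplies a restoring force of order $N$, and the friction coefficient $\nu$ has order one. A swing of amplitude $A$ therefore lasts about $\sqrt{A/N}$. Arrivals and departures add variance at a rate of order $N$, so one swing raises $A^2$ by about $\sqrt{NA}$. Friction lowers $A^2$ by about $A^2\sqrt{A/N}$. The two effects balance at $A\approx N^{1/2}$.

Now suppose the force is reversed a distance $w$ early in each swing. This lowers $A$ by about $w$, and hence $A^2$ by about $wA$. That balances the noise at $A\approx N/w^2$. The improvement ends when the amplitude is comparable with $w$, which happens at $w\approx N^{1/3}$.

\subsection{The two-threshold rule}

\begin{proposition}\label{prop:two}
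For every integer $b\in[0,L]$, $\Gamma(\pi^b)\le C\min\{N^{1/2},N/b^2\}$.
\end{proposition}

\begin{proof}
We check that $\pi^b$ is $(b,2)$-damping. From a regular state, one transition cannot bring $x$ to either threshold. If $x>b$ the rule therefore calls for the fast mode, and if $x<-b$ for the slow mode. If $|x|<b$, then $H>2L$ forces $|Y|>1$, so one transition does not change the sign of $y$. The rule then calls for fast when $Y>0$ and for slow when $Y<0$. States with $\ell=C_2$ are covered by the remark after Definition \ref{def:damp}.

Proposition \ref{prop:moment} with $m=3$ gives $\av{H}\le CR$. Since $|x|\le CH$ and $r\equiv0$, Lemma \ref{lem:basic} completes the proof.
\end{proof}

\subsection{Asymptotically optimal monotone thresholds}\label{sec:mono}

For $\alpha\in(0,1)$, mollify $\varphi$ to get a convex function $\varphi_\alpha$ with the same Lipschitz constant, a bounded second derivative, and $\varphi\le\varphi_\alpha\le\varphi+\alpha$. For the dynamics \eqref{eq:sde} started at $(X,Y)$, let
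\[
V(X,Y)=\inf_u\E\int_0^\infty e^{-\alpha t}\varphi_\alpha(X_t)\,dt,\qquad \kappa_\alpha=\alpha V(0,0),\qquad \varrho=1+|X|+Y^2 .
\]
The following lemma is proved in Appendix \ref{app:V}. Its constants $C$ and $A_0$ do not depend on $\alpha$.

\begin{lemma}\label{lem:V}
The function $V$ has the following properties.
\begin{enumerate}
\item It is convex, its gradient is bounded and Lipschitz, and $|V_X|\le C/\alpha$. The derivative $V_{XX}$ exists and is continuous, and
\begin{equation}\label{eq:hjb}
V_{XX}+YV_X+\min_{u\in[-p_s,p_f]}uV_Y+\varphi_\alpha(X)=\alpha V .
\end{equation}
\item $V_Y$ is non-decreasing in $X$ and in $Y$.
\item $V\le C/\alpha+C\varrho^{3/2}$. For every $\epsilon\in(0,1)$,
\begin{equation}\label{eq:flat}
|\alpha V-\kappa_\alpha|\le C\epsilon+C\alpha\epsilon^{-2}\varrho^{3/2}.
\end{equation}
\item There is $A_0$ such that, for all small $\alpha$, $V_Y>0$ at $(-2,\alpha^{-1/2})$ and $(A_0/\alpha,-2)$, and $V_Y<0$ at $(2,-\alpha^{-1/2})$ and $(-A_0/\alpha,2)$.
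\end{enumerate}
\end{lemma}

Define $\pi_\alpha$ as follows. When a Type-II server is free, choose the slow mode if and only if $V_Y(X,Y)<0$. Otherwise choose independent service. By Statement 2, $\pi_\alpha$ is a monotone threshold policy.

\begin{proposition}\label{prop:sharp}
For all small $\alpha$,
\[
\liminf_{N\to\infty}\Gamma^*/L\ge\kappa_\alpha-C\alpha^{1/21},\qquad
\limsup_{N\to\infty}\Gamma(\pi_\alpha)/L\le\kappa_\alpha+C\alpha^{1/21}.
\]
\end{proposition}

\begin{proof}
Put $\epsilon=\alpha^{1/21}$ and $\tau=L^2/\lambda=1/(\Delta L)$. Lemma \ref{lem:basic} gives, for every policy of finite cost,
\begin{equation}\label{eq:rho}
\av{\varrho+r/L}\le C(1+\Gamma/L).
\end{equation}

\emph{Comparison of generators.} A transition changes $X$ by $\pm1/L$ and $Y$ by $O(L^{-2})$. By \eqref{eq:dx} and \eqref{eq:dy}, the three quantities
\[
\tau\cL X,\qquad \tau\cL Y,\qquad \tau(\lambda+d)/(2L^2)
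\]
differ from $Y$, $u$ and $1$, respectively, by $O((\varrho+r/L)/L)$. By \eqref{eq:hjb}, $V_{XX}$ is Lipschitz in $X$ with constant $C(\alpha)(1+|Y|)$. Expanding $V$ to second order in $X$ and to first order in $Y$ gives
\begin{equation}\label{eq:taylor}
\big|\tau\cL V-(V_{XX}+YV_X+uV_Y)\big|\le C(\alpha)(\varrho+r/L)/L .
\end{equation}
Also $\av{\cL V}_T\to0$ as $T\to\infty$, because $V$ is Lipschitz and $\E\,n(T)=o(T)$.

\emph{Lower bound.} By Proposition \ref{prop:two} it suffices to consider policies with $\Gamma\le CL$. Since $V\ge0$ and $\kappa_\alpha\le C$, \eqref{eq:flat} yields
\[
\alpha V\ge\kappa_\alpha-C\epsilon-C\min\{1,\alpha\epsilon^{-2}\varrho^{3/2}\}
\ge\kappa_\alpha-C\epsilon-C(\alpha\epsilon^{-2})^{2/3}\varrho\ge\kappa_\alpha-C\epsilon\varrho .
\]
By \eqref{eq:hjb} and \eqref{eq:taylor},
\[
\tau\cL V+\varphi(X)\ge\alpha V-\alpha-C(\alpha)(\varrho+r/L)/L .
\]
Averaging over time and using \eqref{eq:rho}, we get $\Gamma/L\ge\av{\varphi(X)}\ge\kappa_\alpha-C\epsilon-C(\alpha)/L$.

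\emph{Upper bound.} Take $b=\lfloor L\rfloor$. Then $R$ has order $L$, and $H/L$ has order $\varrho$. For $K=C/\alpha$ with $C$ large, $H>KL$ implies
\[
|X|\ge A_0/\alpha+1\quad\text{or}\quad|Y|\ge\alpha^{-1/2}+1 .
\]
Consider a regular state in which Definition \ref{def:damp} requires the fast mode. After one transition, $(X,Y)$ is coordinatewise at least $(-2,\alpha^{-1/2})$ or at least $(A_0/\alpha,-2)$. So $V_Y>0$ there, by Statements 2 and 4 of Lemma \ref{lem:V}. The slow case is symmetric. Hence $\pi_\alpha$ is $(b,K)$-damping, and Proposition \ref{prop:moment} with $m=6$ gives
\begin{equation}\label{eq:ninehalf}
\av{\varrho^{9/2}}\le C\alpha^{-6}.
\end{equation}
In particular, $\Gamma=\Gamma(\pi_\alpha)\le C(\alpha)L$.

Since $V_Y$ is bounded and Lipschitz, under $\pi_\alpha$ we have
\[
uV_Y\le\min_{u'\in[-p_s,p_f]}u'V_Y+C(\alpha)\big(L^{-1}+\I\{x=0\text{ or }\ell=C_2\}\big).
\]
The time average of the indicator tends to zero as $N\to\infty$, by Lemmas \ref{lem:basic} and \ref{lem:cross}. Thus \eqref{eq:hjb} and \eqref{eq:taylor} give
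\[
\Gamma/L=\av{\varphi(X)}\le\av{\alpha V}+o(1)\qquad(N\to\infty).
\]
By considering whether $\alpha\varrho^{1/2}\le\epsilon^3$, we see that $\alpha\varrho^{3/2}\le\epsilon^3\varrho+\alpha^7\epsilon^{-18}\varrho^{9/2}$. Combining this with \eqref{eq:flat}, \eqref{eq:rho} and \eqref{eq:ninehalf},
\[
\Gamma/L\le\kappa_\alpha+C\epsilon(1+\Gamma/L)+C\alpha\epsilon^{-20}+o(1).
\]
Since $\alpha\epsilon^{-20}=\epsilon$ and $\kappa_\alpha\le C$, the claim follows.
\end{proof}

\section{Conclusion}\label{sec:conc}

Under Condition \ref{cond}, monotone threshold policies remain optimal to first order in the excess cost when arrivals are added and the number of servers grows. The dependence of the thresholds on the service mix becomes essential. Without it the best excess cost has order $N^{1/2}$, while two thresholds at a distance of order $N^{1/3}$ achieve the optimal order $N^{1/3}$.

We have not shown that a threshold policy is exactly optimal for fixed $N$, and we have no closed form for $\kappa$. The results also do not say how large $N$ must be before the second threshold pays off. A further direction is the two-stage system proposed in \cite{LLP}, in which the decision follows a triage stage. An extension to that system would need a new energy function that accounts for the jobs in triage.

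\appendix
\section{Appendix}

\subsection{Preliminaries for the supporting results}\label{app:prelim}

For $M\ge1$ let $\theta_M(x)=M\tanh(x/M)$. It has the sign of $x$, and $|\theta_M|$ lies between $\tfrac12\min\{|x|,M\}$ and $\min\{|x|,M\}$. Also
\[
1-|x|/M\le\theta_M'\le1,\qquad 0\le|x|\theta_M'\le\min\{|x|,M\},\qquad|\theta_M''|\le1/M .
\]
The product rule for jump processes gives
\begin{equation}\label{eq:virial}
\cL(y\theta_M)=\theta_M'\,yv+\theta_M\,\cL y+O(N+N|y|/M).
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:basic}]
For $t\le T$ we have $\E\,n(t)\ge\E\,n(T)-\lambda(T-t)$, and $\E\,n(T)\le\lambda T$. Hence
\[
(\E\,n(T))^2\le2\lambda\int_0^T\E\,n(t)\,dt .
\]
For a policy of finite cost the right side grows at most linearly in $T$. So $\E\,n(T)=o(T)$, and $\av v_T\to0$.

By the definition of $\eta$, the numbers $(h_1+\eta)/\mu_1$ and $(h_2+\eta)/\mu_2$ have a common value $\omega$. Then $J_0=\omega\lambda-\eta N$, and
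\[
h_0x^++h_1k+h_2\ell=J_0-\omega v+\varphi(x)+(h_2+\eta)r .
\]
Averaging proves the formula for $\Gamma$ and the bound on $\av{|x|+r}$.

With $M=N$, \eqref{eq:virial} and \eqref{eq:dx} give $\cL(y\theta_N)=y^2+O(N(1+|x|+r))$. The function $y\theta_N$ is bounded, so $\av{y^2}\le CN\gamma$. The remaining bounds follow from $v^2\le2y^2+CN(x^-+r)$ and $\I\{\ell\ge C_2\}\le Cy^2/N^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cross}]
The function $(j-x)^+$ is bounded, and its drift is $\lambda\I\{x=j\}-v\I\{x\le j\}$. This proves \eqref{eq:cross0}. The last assertion of the lemma then follows from Lemma \ref{lem:basic}.

For \eqref{eq:crossm}, recall that $d=\lambda-v\ge0$ and define
\[
f(x,v)=\begin{cases}
|v|^{m-1}\big(1-(d/\lambda)^{(x-j)^+}\big),&v\ge0,\\[2pt]
|v|^{m-1}\big(1-(\lambda/d)^{(j-x)^+}\big),&v\le0,
\end{cases}
\]
with $0^0=1$. This function is bounded on the state space. With $v$ held fixed, direct substitution gives
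\[
\lambda[f(x+1,v)-f(x,v)]+d[f(x-1,v)-f(x,v)]=|v|^m\,\I\{x=j\}.
\]
Since $i(1-\beta)\beta^{i-1}\le1$ for $\beta\in[0,1]$ and integers $i\ge1$, we have $|\partial f/\partial v|\le m|v|^{m-2}$. Transitions occur at rate $O(N)$ and change $v$ by $O(1)$. Therefore
\[
\cL f\ge|v|^m\,\I\{x=j\}-C(m)N(1+|v|)^{m-2},
\]
and Dynkin's formula proves \eqref{eq:crossm}.
\end{proof}

\subsection{Proofs of the supporting results}\label{app:support}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Assume the cost is finite and put $\gamma=1+\Gamma$. By Markov's inequality, $|x|\le C\gamma$ at least half of the time. Each value of $x$ takes a fraction at most $C\sqrt{\gamma/N}$ of the time. So $\gamma^{3/2}\ge cN^{1/2}$, which proves the first assertion.

For the second we may assume $w\le L$ and $\gamma\le N^{1/2}$. Let $j$ be an integer nearest the center of the policy's interval. Put $w'=w+3$ and
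\[
\mathcal B=\{|x-j|\le w'\},\qquad
\hat\Psi(x)=p_s(x-j)^++p_f(x-j)^-,\qquad
\hat H=\hat\Psi(x)+\frac{y^2}{2\Delta\lambda}.
\]
Take $\hat\Psi'(j)=0$. By the definition of $\Pi_w$,
\begin{equation}\label{eq:neutral}
u=-\hat\Psi'(x)\quad\text{outside }\ \mathcal B\cup\{x=0\}\cup\{\ell\ge C_2\}.
\end{equation}

\emph{Step 1: locating the interval.} Since $y$ is bounded, \eqref{eq:dy} and Lemma \ref{lem:basic} give $\limsup_T|\av u_T|\le CN^{-1/4}$. The last two sets in \eqref{eq:neutral} take a fraction $O(N^{-1/4})$ of the time.

Suppose $|j|-w'$ exceeded a sufficiently large multiple of $\gamma$. Then $x$ would lie on one fixed side of $\mathcal B$ for a fraction at least $1-q/4$ of the time. By \eqref{eq:neutral}, $|\av u_T|\ge q/2-O(N^{-1/4})$ for large $T$, a contradiction. Hence $|j|\le C(\gamma+w')$, and so $\av{\hat H}\le C(\gamma+w')$. We may therefore choose $A=C(\gamma+w')\ge4$ such that
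\[
\av{\I\{\hat H\le A/2\}}_T\ge1/2\quad\text{for all large }T .
\]

\emph{Step 2: energy supplied by the noise.} Let $g(h)=\int_0^h\min\{t,A\}\,dt$. When $\hat H\le A/2$ we have $|y|\le CN^{3/4}$. An arrival then changes $\hat\Psi$ by an amount between $q$ and $1$ in absolute value, and changes $y^2/(2\Delta\lambda)$ by $O(N^{-1/4})$. Since $g$ is convex and $g''=1$ on $(0,A)$,
\begin{equation}\label{eq:gain}
\cL g(\hat H)\ge\min\{\hat H,A\}\,\cL\hat H+cN\,\I\{\hat H\le A/2\}.
\end{equation}

\emph{Step 3: energy removed by the policy.} By convexity, \eqref{eq:dx} and \eqref{eq:dy},
\[
\cL\hat H\ge\hat\Psi'v+\frac{y\,\cL y}{\Delta\lambda}\ge y(\hat\Psi'+u)-C\Big(\frac{y^2}N+x^-+r\Big).
\]
The term $y(\hat\Psi'+u)$ has absolute value at most $|y|$, and it vanishes off the three sets in \eqref{eq:neutral}. We bound it as follows.
\begin{itemize}
\item On $\{\ell\ge C_2\}$ we have $|y|\le Cy^2/N$.
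\item Wherever $|y|>2|v|$, \eqref{eq:dx} gives $|y|\le C(x^-+r)$.
\item On $\mathcal B\cap\{|y|\le2|v|\}$ we have $\hat H|y|\le C(w'|v|+|v|^3/N)$.
\end{itemize}
Therefore
\[
\min\{\hat H,A\}\,\cL\hat H\ge-CA\Big(\frac{y^2}N+x^-+r+|v|\I\{x=0\}\Big)-Cw'|v|-\frac CN|v|^3\I_{\mathcal B}.
\]

\emph{Step 4: averaging.} Lemma \ref{lem:basic} gives $\av{1+|v|}\le C\sqrt{N\gamma}$. Lemma \ref{lem:cross} with $m=2$ gives $\av{|v|\I\{x=0\}}\le C\sqrt N$. With $m=3$, summed over the $O(w')$ values of $x$ in $\mathcal B$, it gives $\av{|v|^3\I_{\mathcal B}}\le Cw'N\sqrt{N\gamma}$. Also $\av{\cL g(\hat H)}_T\to0$, because $g$ grows linearly and $\E\,n(T)=o(T)$. Averaging \eqref{eq:gain} now yields
\[
N\le CA\sqrt N+Cw'\sqrt{N\gamma}\le C\gamma\sqrt N+Cw'\sqrt{N\gamma}.
\]
Thus $\gamma\ge c\min\{N^{1/2},N/(w+3)^2\}$. By the first assertion $\Gamma\ge\gamma/2$, and the result follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:moment}]
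A damping policy remains damping when $K$ is increased, so we may assume that $K$ exceeds a large constant. Put
\[
s=b\sqrt{N/H},\qquad \bar x=\min\{|x|,L^2\}.
\]
The jumps of $H$ are bounded. Since $H\ge L\ge b$, $x^-\le N$, and $L^3$ has order $N$,
\begin{equation}\label{eq:sizes}
|x|\le CH,\qquad |y|+|v|+L^2\le C\sqrt{NH},\qquad s+\bar x+N/H+\sqrt{N/H}\le CL^2 .
\end{equation}

\emph{Step 1: drift of the energy.} For $x\notin\mathcal E$, \eqref{eq:dx} and \eqref{eq:dy} give
\[
\cL H=-D+O(1),\qquad D=-y(\Psi'+u)-\mu_1\Psi'x^-+\frac{\nu y^2}{\Delta\lambda}.
\]
In a regular state all three terms of $D$ are non-negative, and Definition \ref{def:damp} gives
\begin{equation}\label{eq:D}
D\ge\frac{cy^2}N,\qquad D\ge c(|y|+L^2)\ \text{ if }|x|<b,\qquad D\ge cL^2|\Psi'+u|\ \text{ if }|x|>b .
\end{equation}
For the middle bound we used that $|Y|>1$ in regular states with $|x|<b$.

\emph{Step 2: two corrections.} The dissipation $D$ is small during most of a swing. To spread it over the whole swing, let $\xi=\max\{-b,\min\{x,b\}\}$ and $\theta=\theta_{L^2}(x)$, and define
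\[
\Phi_1=\frac{\xi y}{\sqrt{NH}},\qquad \Phi_2=\frac{\theta y}N .
\]
Both are $O(H)$ and have bounded jumps.

Regard $\Phi_1$ as a function of $(\xi,y,H)$. Its derivatives in $\xi$ and $H$ are $y/\sqrt{NH}$ and $O(1)$. Its nonzero second derivatives are those in $(\xi,y)$, $(\xi,H)$, $(y,H)$ and $(H,H)$. They have orders at most
\[
(NH)^{-1/2},\qquad H^{-1},\qquad bN^{-1/2}H^{-3/2},\qquad bH^{-2}.
\]
For $x\notin\mathcal E$, the variable $\xi$ moves only if $|x|<b$. Taylor's formula, \eqref{eq:sizes} and \eqref{eq:virial} therefore give, for $x\notin\mathcal E$,
\begin{align}
\cL\Phi_1&=\frac{\xi(\Delta\lambda u-\nu y)}{\sqrt{NH}}+O\Big(|\cL H|+(|y|+L^2)\I\{|x|<b\}+\frac sH+\frac{s\sqrt N}{H^{3/2}}\Big),\label{eq:P1}\\
\cL\Phi_2&=\frac{\theta(\Delta\lambda u-\nu y)}N+O\Big(1+\frac{y^2}N+\frac{\bar x|y|}N\Big).\label{eq:P2}
\end{align}
In \eqref{eq:P2} we used $|y|/L^2\le y^2/N+N/L^4$.

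We claim that in every regular state
\begin{equation}\label{eq:corr}
\cL(\Phi_1+\Phi_2)\le-c(s+\bar x)+C(D+1).
\end{equation}
If $|x|<b$, this follows from \eqref{eq:D}, because $s+\bar x\le CL^2\le CD$.

If $|x|>b$, then $u\operatorname{sgn}x\le-q+|\Psi'+u|$. The two leading terms, together with the last error term in \eqref{eq:P2}, are then at most
\[
-c(s+\bar x)+C(s+\bar x)|\Psi'+u|+C(s+\bar x)|y|/N .
\]
The second term is at most $CD$, by \eqref{eq:sizes} and \eqref{eq:D}. By Young's inequality and $s+\bar x\le CN$, the third is at most $\frac c4(s+\bar x)+Cy^2/N$. The last two error terms in \eqref{eq:P1} are at most $Cs/K$, which is absorbed because $K$ is large. This proves \eqref{eq:corr}.

\emph{Step 3: the Lyapunov function.} Let $\tilde H=H+\epsilon(\Phi_1+\Phi_2)$, where $\epsilon>0$ is a small constant, so that $H/2\le\tilde H\le2H$. Put
\[
\psi(H)=\min\{H,L^2\}+b\sqrt{N/H}.
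\]
In regular states, Steps 1 and 2 give $\cL\tilde H\le-c(D+s+\bar x)+C$. There $\min\{H,L^2\}\le C(\bar x+y^2/N)$, and $\psi(H)\ge L$ absorbs the additive constant. Thus $\cL\tilde H\le-c\psi(H)$.

If $H\le KL$ and $x\notin\mathcal E$, then $\psi(H)$, $\cL H$ and all terms in \eqref{eq:P1} and \eqref{eq:P2} are $O(\sqrt{NH})$. In these states $H^{m-1}\sqrt{NH}\le CK^mNL^{m-2}$. If $x\in\mathcal E$, then $\psi(H)$ and $\cL\tilde H$ are $O(N)$.

For the rest of the proof, constants may depend on $m$. Since the jumps of $\tilde H$ are bounded, we obtain in every state
\begin{equation}\label{eq:lyap}
\cL\tilde H^m\le-cH^{m-1}\psi(H)+CN\big(H^{m-2}+K^mL^{m-2}+H^{m-1}\I\{x\in\mathcal E\}\big).
\end{equation}

\emph{Step 4: averaging.} The set $\mathcal E$ has at most $15$ elements, and on it $H\le C(L+v^2/N)$. By Lemma \ref{lem:cross} and \eqref{eq:sizes}, as $T\to\infty$,
\begin{align*}
\av{H^{m-1}\I\{x\in\mathcal E\}}_T&\le\frac{CL^{m-1}}N\av{|v|}_T+CN^{2-m}\av{(1+|v|)^{2m-4}}_T+o(1)\\
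&\le C\av{L^{m-5/2}H^{1/2}+H^{m-2}}_T+o(1)\ \le\ C\av{H^{m-2}}_T+o(1).
\end{align*}
Let $\zeta=H/R$. If $\zeta\ge1$, then $H\psi(H)/N\ge\zeta^{1/2}$. This follows from the first term of $\psi$ when $R=N^{1/2}$, and from the second when $R=N/b^2$. Also $L\le CR$. Since $\tilde H^m\ge0$, Dynkin's formula and \eqref{eq:lyap} give
\[
\av{\zeta^{m-3/2}}_T\le C\av{\zeta^{m-2}}_T+CK^m+o(1).
\]
These averages are finite for finite $T$. Young's inequality absorbs the first term on the right, and letting $T\to\infty$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:entropy}]
Write $z=(n,\ell)$, and let $Q(z,z')$ be the transition rates. For finitely supported $f$ we have $\E_P\cL f=0$.

Choose $\chi(z)\in[0,1]$ with Lipschitz constant $C/N$ such that
\[
\chi=1\ \text{ if } n\le2N\text{ and }\ell\le(1+\tfrac\delta3)\ell^*,\qquad
\chi=0\ \text{ if } n\ge3N\text{ or }\ell\ge(1+\tfrac{2\delta}3)\ell^* .
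\]
By Lemma \ref{lem:basic}, the states within one transition of $\{\chi\ne1\}$ have total $P$-probability $O(N^{-1/2})$.

\emph{Step 1: rates into a state.} Fix $z'=(n,\ell)$, and sum the rates into $z'$ from the support of $\chi$. Every decision involved is made with $n$ jobs present and a free Type-II server. So all of them collaborate with the same probability $\phi$.

Arrivals contribute at most $\lambda$. Departures contribute at most $(k+1)\mu_1+(\ell+1)\mu_2$ if $n<N$. If $n\ge N$, they contribute at most
\[
(1-\phi)\big(k\mu_1+(\ell+1)\mu_2\big)+\phi\big((k+1)\mu_1+\ell\mu_2\big).
\]
Thus the total rate into $z'$ exceeds the total rate out of $z'$ by at most $\mu_1+\mu_2$. With the Lipschitz bound on $\chi$, this gives
\begin{equation}\label{eq:contract}
\sum_{z,z'}\chi(z)Q(z,z')\big(P(z')-P(z)\big)\le C .
\end{equation}

\emph{Step 2: entropy balance.} Put $\tilde P=P+N^{-4}$ and $g=\log(N^4\tilde P)\in[0,5\log N]$. Primes denote values at $z'$. The identity $\E_P\cL(\chi g)=0$ reads
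\[
\sum\chi QP\,(g'-g)=-\sum QP\,(\chi'-\chi)g'=O(N^{-1/2}\log N).
\]
The support of $\chi$ has $O(N^2)$ states. Replacing $P$ by $\tilde P$ on the left therefore changes the sum by $O(N^{-1}\log N)$. From $\log t\le2(\sqrt t-1)$ we get
\[
\tilde P\,(g'-g)\le P'-P-\big(\sqrt{\tilde P'}-\sqrt{\tilde P}\big)^2 .
\]
Together with \eqref{eq:contract}, this shows that $\sum\chi Q\big(\sqrt{\tilde P'}-\sqrt{\tilde P}\big)^2\le C$.

\emph{Step 3: spreading of the head count.} Let $\lambda S(z,z')$ be the arrival part of $Q$. The rows of $S$ sum to one. By Step 1, its columns, summed over the support of $\chi$, are at most one. Step 2 and the Cauchy--Schwarz inequality give
\[
\sum\chi S\,|P'-P|\le CN^{-1/2}.
\]
Let $F(n)=\sum_\ell\chi(n,\ell)P(n,\ell)$. The row and column sums show that
\[
F(n)\le F(n+1)+\frac CN\sum_\ell P(n+1,\ell)+\sum_{\ell}\sum_{z'}\chi(n,\ell)\,S((n,\ell),z')\,|P(z')-P(n,\ell)| .
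\]
Summing upward until $F$ vanishes gives $F(n)\le CN^{-1/2}$ for every $n$. Since $P(\chi\ne1)=O(N^{-1/2})$, the proposition follows.
\end{proof}

\subsection{Preliminaries for policy design}\label{app:V}

\begin{proof}[Proof of Statement 1 in Lemma \ref{lem:V}]
We have
\[
X_t=X+Yt+\int_0^t(t-t')u_{t'}\,dt'+\sqrt2B_t .
\]
This is affine in $(X,Y,u)$, and the set of controls is convex. Hence $V$ is convex.

For each fixed control, the cost has $X$-derivative at most $C/\alpha$ in absolute value. Its gradient and Hessian are bounded by $C(\alpha)$. So $V$ is Lipschitz and semiconcave, with the same bound in $X$. A function that is both convex and semiconcave has a Lipschitz gradient.

By the dynamic programming principle, $V$ is a viscosity solution of \eqref{eq:hjb} \cite[Chapter V]{FS}. It therefore satisfies \eqref{eq:hjb} at every point where it is twice differentiable, which is almost everywhere. All terms of \eqref{eq:hjb} other than $V_{XX}$ are continuous. So the weak derivative $V_{XX}$ is continuous, and the equation holds everywhere.
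\end{proof}

\begin{proof}[Proof of Statement 2 in Lemma \ref{lem:V}]
Monotonicity in $Y$ follows from convexity. Now let $X<X'$ and $Y<Y'$. Take trajectories from $(X,Y)$ and $(X',Y')$ with arbitrary controls $u$ and $u'$ and the same Brownian motion. Let $\sigma\le\infty$ be the first time at which $Y_t=Y_t'$. Until then, $X_t'-X_t\ge X'-X$. Define
\[
g_t=X'-X\quad(t\le\sigma),\qquad g_t=\beta(X_t'-X_t)\quad(t>\sigma),\qquad \beta=\frac{X'-X}{X'_\sigma-X_\sigma}\in(0,1].
\]
Then $g$ is continuously differentiable, with second derivative $\beta(u_t'-u_t)\I\{t>\sigma\}$. Hence $X_t+g_t$ and $X_t'-g_t$ are admissible trajectories from $(X',Y)$ and $(X,Y')$. They lie between $X_t$ and $X_t'$ and have the same sum. Convexity of $\varphi_\alpha$ gives
\[
V(X',Y)+V(X,Y')\le V(X,Y)+V(X',Y').
\]
So $V_Y$ is non-decreasing in $X$.
\end{proof}

\begin{proof}[Proof of Statement 3 in Lemma \ref{lem:V}]
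Let $\mathcal A$ be the generator of \eqref{eq:sde} under the admissible Lipschitz feedback
\[
u=-\frac{qX}{2\sqrt{1+X^2}}-\frac{qY}{4\sqrt{1+Y^2}} .
\]
The function $h=\frac q2\sqrt{1+X^2}+\frac12Y^2$ has order $\varrho$ and satisfies $\mathcal Ah\le C-\frac q4|Y|$. It follows that
\[
\mathcal Ah^{3/2}\le C\sqrt h-cY^2,\qquad \mathcal A(XY)\le Y^2-\tfrac q4|X|+C .
\]
For a small constant $\epsilon_0>0$, the function $W=h^{3/2}+\epsilon_0XY$ therefore satisfies $0\le W\le C\varrho^{3/2}$ and $\mathcal AW\le C-c\varrho$. It\^o's formula applied to $e^{-\alpha t}W$ gives $V\le C/\alpha+C\varrho^{3/2}$.

Write $z=(X,Y)$. Convexity gives $V(z)\le(1-\epsilon)V(0)+\epsilon V(z/\epsilon)$, and $\varrho(z/\epsilon)\le\epsilon^{-2}\varrho(z)$. This proves the upper half of \eqref{eq:flat}. The lower half follows from $V(z)\ge2V(0)-V(-z)$.
\end{proof}

\begin{proof}[Proof of Statement 4 in Lemma \ref{lem:V}]
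Start from $(-2,Y)$ with $Y=\alpha^{-1/2}$. Under any control, $\E X_t\ge-2+Yt/2$ for $t\le Y$. Hence, for small $\alpha$, Statement 3 gives
\[
V(-2,\alpha^{-1/2})\ge c\alpha^{-3/2}>V(-2,0).
\]
By convexity, $V_Y(-2,\alpha^{-1/2})>0$.

Next let $\bar X=A_0/\alpha$, and suppose that $V_Y(\bar X,-2)\le0$. Counting only the cost on $[0,1]$,
\[
V(\bar X,Y)\ge c\int_0^1|\bar X+Yt|\,dt-C\ge c(\bar X+|Y|)-C .
\]
So $V(\bar X,\cdot)$ has a minimizer $\bar Y\ge-2$, at which $V_Y=0$. If $A_0$ is large, the same bound and Statement 3 give $V(\bar X,\bar Y)\ge V(0,0)$. Convexity then forces $V_X(\bar X,\bar Y)\ge0$, so $-\bar YV_X\le C/\alpha$ at this point. Since $V_{XX}\ge0$, equation \eqref{eq:hjb} yields
\[
h_0A_0/\alpha\le\alpha V(\bar X,0)+C/\alpha\le CA_0^{3/2}\alpha^{-1/2}+C/\alpha .
\]
This is false if we first fix $A_0$ large and then take $\alpha$ small. Hence $V_Y(\bar X,-2)>0$.

The other two inequalities follow by the reflection $(X,Y)\mapsto(-X,-Y)$, which exchanges $p_s$ with $p_f$ and $h_0$ with $\eta$.
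\end{proof}

\end{document}
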